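# DIMENSION-FREE CONVERGENCE OF THE MOMENT-SOS HIERARCHY FOR POLYNOMIALS OF FEW QUADRATICS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $F(q_1,\dots,q_m)$ on the unit sphere of $\mathbb R^n$, where $F$ is a polynomial and the $q_i$ have degree at most two and are bounded by $1$ on the sphere. We show that for $r\ge 50m^2\deg F$, step $r$ of the standard Moment-SOS hierarchy has error at most $Cm^{11}\|F\|/r^2$. Here $\|F\|$ bounds the first and second derivatives of $F$ on $[-1,1]^m$, and $C$ is absolute. The bound does not involve $n$, although the $q_i$ may have full rank and a non-convex joint image. For each $m\ge4$ the exponent $2$ is optimal when $\deg F$ may grow in proportion to $r$. For an objective of degree $d$ that is a polynomial in $m$ arbitrary and unknown quadratics, the relative error at step $r\ge d$ is at most $(2m)^{c_d}/r^2$. Finally, $m$ normalized quadratic inequalities that are $\varepsilon$-far from feasible on the sphere have a Putinar refutation of degree $O(m^5/\sqrt\varepsilon)$, in every dimension.

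## 1. Introduction

The Moment-SOS hierarchy [16] is the standard way to certify lower bounds for a polynomial on the unit sphere $\mathbb S=\mathbb S^{n-1}$. Its step $r$ is a semidefinite program of size $n^{O(r)}$. In high dimension one would therefore like guarantees in which $r$ does not grow with $n$. The general guarantees are not of this kind:

- For forms of fixed degree, the relative error is $O(n/r)$ by Reznick [21] and Doherty and Wehner [12], and $O(n^2/r^2)$ by Fang and Fawzi [13]. These bounds require $r$ to be at least of order $n$.
- Blomenhofer et al. [8] have recently obtained the rate $O(r^{-4})$, with a constant that depends on the instance.
- Already for cubic forms, a large gap may persist until $r$ is a power of $n$; see the lower bound stated in [15, Theorem 1.4].

So some structure is needed. Lasserre [17, 18] showed that a function of $m$ linear forms can be minimized on an $m$-dimensional ball instead of $\mathbb S$. He proposed to detect the forms and then apply the hierarchy to the smaller problem. We ask whether the unmodified hierarchy profits from such structure by itself, even when no variable can be eliminated. Consider

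$$h^*=\min\{h(x):x\in\mathbb S\},\qquad h=F(q_1,\dots,q_m),\quad \deg q_i\le 2. \tag{1.1}$$

Besides the polynomials of [17], this class contains least-squares problems for $m$ quadratic equations, products of quadratic forms, and all polynomials in a few Rayleigh quotients. Such an $h$ typically depends on all $n$ variables, in every basis.

For fixed $m$, the symbolic algorithms of Barvinok [6] and of Grigoriev and Pasechnik [14] decide feasibility problems of this type in polynomial time. They give no information on semidefinite relaxations. The difficulty is that the image of $\mathbb S$ under $Q=(q_1,\dots,q_m)$ need not be convex, and its algebraic complexity grows with $n$.

**Contribution.** We show that for Problem (1.1), the number of quadratics takes the place of the dimension.

- If $|q_i|\le1$ on $\mathbb S$ and $r\ge50m^2\deg F$, the error at step $r$ is at most $Cm^{11}\|F\|/r^2$ (Theorem 2.5).
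- Under these assumptions, the worst error over all $n$, all $Q$ and all $F$ with $\|F\|\le1$ is of exact order $r^{-2}$, for each fixed $m\ge4$ (Theorem 2.6). The extremal $F$ have degree proportional to $r$.
- The result extends to a few quadratic constraints, and gives infeasibility certificates whose degree depends only on $m$ and on the margin of infeasibility (Corollary 2.7).
- The formulation (1.1) may be hidden and badly conditioned. If $\deg h\le d\le r$, the error is at most $(2m)^{c_d}r^{-2}(\max_{\mathbb S}h-h^*)$ (Theorem 3.2). This is the bound of [13] with $n$ replaced by a power of $m$.

To the best of our knowledge, no rate independent of $n$ was known for the hierarchy on this class. When $F$ is concave, only the convex hull of $Q(\mathbb S)$ matters; this is the case for the low-rank tensor problem in [4]. Brandão and Harrow [9] obtain a dependence on $\log n$ for certain forms on products of spheres. Modified hierarchies for a known compositional structure are studied in [2].

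The proof splits a solution of the relaxation into pieces, by polynomial partitions of unity. Conditioning of this kind, controlled by a potential, comes from [5, 4]. Our partitions use the classical Fejér–Korovkin kernel, which we invert as in [13, 19]. A piece that is far from the image of $Q$ yields a combination of the $q_i$ with few negative eigenvalues. This step is related to the arguments of [1, 10] and to the solvability criterion of [7].

The main new ingredient is the potential. It is a multiscale volume of a convex body in $\mathbb R^{m+1}$, attached to the covariance matrix of a piece. It pays for the degree of each splitting, with no loss in $n$ and no logarithmic loss in $r$.

## 2. Main

### 2.1. Notation, definitions and preliminaries

The letter $C$ denotes absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|B\|$, $\|B\|_1$ for the operator and trace norms of a symmetric matrix. For $F\in\mathbb R[y_1,\dots,y_m]$, put
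$$\|F\|:=\max_{y\in[-1,1]^m}\ \max_{i,j}\ \max\{|\partial_iF(y)|,\ |\partial_i\partial_jF(y)|\}.$$

Let $\mathcal P_r$ be the space of functions on $\mathbb S$ given by polynomials of degree at most $r$. Let $\mathcal S_r\subset\mathcal P_{2r}$ be the cone of sums of squares of elements of $\mathcal P_r$, so that $\mathcal S_r\mathcal S_t\subset\mathcal S_{r+t}$. A *state of order $r$* is a linear functional $L$ on $\mathcal P_{2r}$ with $L(1)=1$ and $L\ge0$ on $\mathcal S_r$. We use three standard facts.

**(P1)** *The function $1$ is interior to $\mathcal S_r$.* Indeed, the constant function $(1+|x|^2)^r$ is a positive combination of the squares of all monomials of degree at most $r$, and $u^2+v^2\pm2uv$ is a square.

**(P2)** *If $g\in\mathcal P_2$ is nonnegative on $\mathbb S$, then $g\in\mathcal S_1$.* At a minimizer $x_0$, the Lagrange condition gives $g(x)-g(x_0)=(x-x_0)\cdot B(x-x_0)$ on $\mathbb S$ for some symmetric $B$. The multiples of the vectors $x-x_0$ are dense in $\mathbb R^n$, so $B\succeq0$.

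**(P3)** *Let $q\in\mathcal P_2$ satisfy $|q|\le1$. If $p\in\mathbb R[t]$ has degree at most $N$ and is nonnegative on $[-1,1]$, then $p(q)\in\mathcal S_N$.* Factor $p$ into linear factors that are nonnegative on $[-1,1]$ and quadratic factors that are sums of squares, and use (P2).

By (P1) and separation, step $r$ of the hierarchy has the value
$$h_r:=\sup\{\gamma:h-\gamma\in\mathcal S_r\}=\inf\{L(h):L\text{ a state of order }r\}\le h^*.$$

**Assumption 2.1.** *The polynomials $q_1,\dots,q_m$ have degree at most two, and $|q_i|\le1$ on $\mathbb S$.*

This assumption is in force throughout §2 and §5. Using $|x|^2=1$ to absorb the constant term, we write
$$q_i(x)=x\cdot A_ix+a_i\cdot x,\qquad x\in\mathbb R^n.$$
Taking even and odd parts shows that $\|A_i\|\le1$ and $|a_i|\le1$. We add $q_0(x)=|x|^2$, with $A_0=I$, and set
$$k:=m+1,\qquad \hat Q:=(q_0,\dots,q_m),\qquad \mathcal A(\Delta):=(\operatorname{tr}A_i\Delta)_{i=0}^m,\qquad A_\lambda:=\sum_{i=0}^m\lambda_iA_i.$$

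A state $L$ of order at least $1$ has a mean $\mu=L(x)$ and a covariance $\Sigma=L(xx^T)-\mu\mu^T$. They satisfy
$$\Sigma\succeq0,\qquad \operatorname{tr}\Sigma\le1,\qquad L(\hat Q)=\hat Q(\mu)+\mathcal A(\Sigma). \tag{2.1}$$
The *defect* of $L$ is
$$\rho(L):=\min_{x\in\mathbb R^n}|\hat Q(x)-L(\hat Q)|.$$
Taking $x=\mu$ shows that $\rho(L)\le\sqrt k$.

Let $x$ attain this minimum, and write $x=|x|\,x_L$ with $x_L\in\mathbb S$. Since $\big||x|-1\big|\le\big||x|^2-1\big|\le\rho(L)$, we obtain
$$|q_i(x_L)-L(q_i)|\le3\rho(L),\qquad i=1,\dots,m. \tag{2.2}$$

### 2.2. Splitting a state

**Lemma 2.2.** *Let $N\ge1$ and $\kappa:=\cos\frac{\pi}{N+2}$. There are finitely many points $y_\alpha\in[-1,1]$ and polynomials $\omega_\alpha$ of degree at most $N$, nonnegative on $[-1,1]$, such that on $[-1,1]$*
$$\sum_\alpha\omega_\alpha(t)=1,\qquad\sum_\alpha\omega_\alpha(t)\,y_\alpha=\kappa t,\qquad\sum_\alpha\omega_\alpha(t)(y_\alpha-t)^2\le\frac{\pi^2}{N^2}. \tag{2.3}$$
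*Moreover, if $\deg p\le N+2$, then $Jp:=\sum_\alpha p(y_\alpha)\,\omega_\alpha$ has degree at most $\deg p$, and*
$$\max_{[-1,1]}|Jp-p|\le13N^{-2}\max_{\mathbb R}|(p\circ\cos)''|. \tag{2.4}$$

*Proof.* Let $\chi(u)$ be the multiple of $\big|\sum_{j=0}^N\sin\frac{(j+1)\pi}{N+2}\,e^{iju}\big|^2$ that has mean $1$. It is an even trigonometric polynomial of degree $N$. Let $U$ be a random variable with density $\chi/2\pi$ on $[-\pi,\pi]$. Fejér's classical computation gives $\mathbb E\cos U=\kappa$.

For $\alpha=1,\dots,2N+3$, put $\varphi_\alpha=2\pi\alpha/(2N+3)$ and
$$y_\alpha=\cos\varphi_\alpha,\qquad \omega_\alpha(\cos\theta)=\frac{\chi(\varphi_\alpha-\theta)+\chi(\varphi_\alpha+\theta)}{2(2N+3)}.$$
Averaging over the $\varphi_\alpha$ integrates trigonometric polynomials of degree $2N+2$ exactly. Hence $Jp(\cos\theta)=\mathbb E\,p(\cos(\theta+U))$ whenever $\deg p\le N+2$. In this range every Chebyshev polynomial is an eigenvector of $J$. This gives the claim on degrees and the two identities in (2.3).

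The inequality in (2.3) follows from $|\cos(\theta+U)-\cos\theta|^2\le2-2\cos U$ and $2-2\kappa\le\pi^2/N^2$. Finally, $\mathbb EU=0$ and $\mathbb EU^2\le\frac{\pi^2}4(2-2\kappa)$, so Taylor's formula gives (2.4). □

Let $L$ have order $r\ge N$, and let $q\in\mathcal P_2$ satisfy $|q|\le1$. The *splitting of $L$ along $q$ in degree $N$* is given by
$$p_\alpha:=L(\omega_\alpha(q)),\qquad L_\alpha(g):=L(\omega_\alpha(q)\,g)/p_\alpha.$$
By (P3), the $p_\alpha$ are probabilities and the $L_\alpha$ are states of order $r-N$. If $p_\alpha=0$, then $g\mapsto L(\omega_\alpha(q)g)$ vanishes by (P1), and we discard $\alpha$. Thus $L=\sum p_\alpha L_\alpha$ on $\mathcal P_{2(r-N)}$.

A *refinement* of $L$ is a finite tree of successive splittings with root $L$, where $q$ and $N$ may depend on the node. Following the probabilities $p_\alpha$ produces a random leaf $L'$. The *cost* of a branch is the sum of the degrees $N$ along it.

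Suppose that all branches have cost at most $t$. Then every leaf has order at least $r-t$ and has the form $g\mapsto L(\sigma g)/L(\sigma)$ with $\sigma\in\mathcal S_{\lfloor t\rfloor}$. Also $\mathbb E\,L'(g)=L(g)$ whenever $\deg g\le2(r-t)$.

### 2.3. First- and second-order optimality conditions

We apply the optimality conditions to a least-squares problem whose value bounds the defect.

**Lemma 2.3.** *Let $L$ be a state with covariance $\Sigma$ and $\rho(L)>0$. There are unit vectors $\lambda\in\mathbb R^k$ and $w\in\mathbb R^n$ such that $B:=\Sigma^{1/2}A_\lambda\Sigma^{1/2}$ satisfies*
$$|w\cdot Bw|\ge\frac{\|B\|_1+\rho(L)}{4k}.$$

*Proof.* Let $E$ be the orthogonal complement of $\nabla q_0(\mu),\dots,\nabla q_m(\mu)$. By (2.1), for $z\in E$,
$$\hat Q(\mu+z)-L(\hat Q)=\mathcal A(zz^T-\Sigma).$$
Choose $z\in E$ minimizing the norm of this vector; this is possible because $A_0=I$. Write the vector as $\rho'\lambda$, with $|\lambda|=1$ and $\rho'\ge\rho(L)$.

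Stationarity under rescaling of $z$ gives $z\cdot A_\lambda z=0$. Hence $\operatorname{tr}B=\operatorname{tr}A_\lambda\Sigma=-\rho'$.

Next let $y\in E$ satisfy $y\cdot A_iz=0$ for all $i$. Replacing $z$ by $z+sy$ adds $s^2\mathcal A(yy^T)$ to $\rho'\lambda$, so minimality gives $y\cdot A_\lambda y\ge0$. Such $y$ form a subspace of codimension at most $2k$. Therefore $A_\lambda$, and hence $B$, has at most $2k$ negative eigenvalues.

The absolute values of the negative eigenvalues of $B$ add up to $(\|B\|_1+\rho')/2$. Take for $w$ an eigenvector of the most negative one. □

### 2.4. Main result

The next theorem is the core of the paper. Every state can be split, at a cost independent of $n$, into pieces on which the mean of $Q$ is close to the image of $Q$.

**Theorem 2.4.** *Let Assumption 2.1 hold, let $t>0$, and let $L$ be a state of order at least $t+1$. Then $L$ has a refinement whose branches all have cost at most $t$, and for which*
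$$\mathbb E\,\rho(L')\le Cm^{10}/t^2.$$

The proof is given in §5.1. For $I\subset\{1,\dots,m\}$, let $v_I(x):=\max\{0,\max_{i\in I}(-q_i(x))\}$. This is the violation of the constraints $q_i\ge0$, $i\in I$.

**Theorem 2.5.** *Let Assumption 2.1 hold and let $r\ge50m^2$. For every state $L$ of order $r$ there is a finitely supported probability measure $\nu$ on $\mathbb S$ with the following properties.*

*(i) For every polynomial $F$ with $\deg F\le r/(50m^2)$,*
$$\Big|L(F(Q))-\int F(Q)\,d\nu\Big|\le Cm^{11}\,\frac{\|F\|}{r^2}.$$

*(ii) If $L(\sigma q_i)\ge0$ for all $\sigma\in\mathcal S_{r-1}$ and $i\in I$, then $\int v_I\,d\nu\le Cm^{10}/r^2$.*

*In particular, for $h=F(Q)$ with $F$ as in (i), and in every dimension $n$,*
$$0\le h^*-h_r\le Cm^{11}\,\frac{\|F\|}{r^2}. \tag{2.5}$$

The proof is given in §5.2.

### 2.5. Optimality of the exponent

The order $r^{-2}$ in (2.5) is attained already by four linear forms in five variables. As in [3], we combine a local obstruction with bounds on the derivatives of a certificate.

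**Theorem 2.6.** *Fix $m\ge4$ and $n=5$. Let $q_i=x_i$ for $i\le4$ and $q_i=0$ for $i>4$. There is $\gamma_m>0$ such that, for all large $r$, some $F$ with $\deg F\le r/(50m^2)$ and $\|F\|\le1$ satisfies $h^*-h_r\ge\gamma_m/r^2$.*

*Proof.* The Choi–Lam form
$$M(u)=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+u_4^4-4u_1u_2u_3u_4$$
is nonnegative and is not a sum of squares [11]. Let $D$ be the largest odd integer with $D\le r/(200m^2)$, let $T_D$ be the Chebyshev polynomial, and put
$$F(y)=D^{-2}M\big(T_D(y_1/2),\dots,T_D(y_4/2)\big).$$
On $[-\frac12,\frac12]$ we have $|T_D'|\le CD$ and $|T_D''|\le CD^2$, so $\|F\|\le C$. Also $h^*=0$. Since we may divide $F$ by a constant, it suffices to show that $D^2h_r$ stays away from $0$.

Suppose not. Along a subsequence we then have $h+\varepsilon_r=|g|^2$ on $\mathbb S$, where $g$ is a vector of polynomials of degree at most $r$ and $D^2\varepsilon_r\to0$. Use the spherical coordinates
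$$x_i(\theta)=\sin\theta_i\prod_{j<i}\cos\theta_j\quad(i\le4),\qquad x_5(\theta)=\prod_{j\le4}\cos\theta_j,$$
and set $G(u):=D\,g(x(u/D))$.

Then $|G|\le C$ on $\mathbb R^4$. The function $g(x(\theta))$ is a trigonometric polynomial of degree at most $r$ in each $\theta_i$, and $r/D$ is bounded. By Bernstein's inequality, the homogeneous Taylor terms $G_0,\dots,G_4$ of $G$ at $0$ are bounded uniformly in $r$. Since $T_D(0)=0$ and $T_D'(0)=\pm D$,
$$|G(u)|^2=D^2\varepsilon_r+M(u)/16+O(|u|^5).$$
Comparing the terms of degrees $0$, $2$ and $4$ gives
$$|G_0|^2=D^2\varepsilon_r,\qquad|G_1|^2=-2\,G_0\cdot G_2,\qquad|G_2|^2+2\,G_1\cdot G_3+2\,G_0\cdot G_4=M/16.$$
Thus $G_0\to0$, then $G_1\to0$, and then $|G_2|^2\to M/16$. The cone of quartic sums of squares is closed, so $M$ is a sum of squares. This is a contradiction. □

### 2.6. Quadratic constraints

Add to (1.1) the constraints $q_i\ge0$, $i\in I$. Step $r$ of the hierarchy then has the value $h_{r,I}:=\inf L(h)$, the infimum being over the states that satisfy the hypothesis of Theorem 2.5(ii).

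**Corollary 2.7.** *Let Assumption 2.1 hold.*

*(i) If $r\ge50m^2\max\{1,\deg F\}$, then for every $\beta\ge0$,*
$$h_{r,I}\ge\min_{\mathbb S}(h+\beta v_I)-Cm^{11}(\|F\|+\beta)/r^2.$$
*So whenever $\beta$ is an exact penalty parameter, the last term bounds the error of the relaxation.*

*(ii) If $v_I\ge\varepsilon>0$ on $\mathbb S$, then for some $r\le Cm^5/\sqrt\varepsilon$ there is an identity*
$$-1=\sigma_0+\sum_{i\in I}\sigma_iq_i\quad\text{on }\mathbb S,\qquad\sigma_0\in\mathcal S_r,\quad\sigma_i\in\mathcal S_{r-1}.$$

*Proof.* For (i), integrate $h+\beta v_I$ against the measure $\nu$ of Theorem 2.5.

For (ii), note that $\varepsilon\le1$, and choose $r\ge50m^2$ so that the bound in Theorem 2.5(ii) is less than $\varepsilon$. Suppose that the convex cone $\mathcal S_r+\sum_{i\in I}q_i\mathcal S_{r-1}$ does not contain $-1$. Then some nonzero functional $L$ on $\mathcal P_{2r}$ is nonnegative on it. By (P1) we may normalize $L(1)=1$. Theorem 2.5(ii) now gives $\int v_I\,d\nu<\varepsilon$, a contradiction. □

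## 3. The homogeneous case and hidden formulations

The bound (2.5) depends on the formulation (1.1). Because of cancellations, $\|F\|$ can be much larger than the oscillation of $h$. We now show that a well-conditioned formulation always exists, with polynomially many quadratics. In this section $c_d$ and $C_d$ denote constants that depend only on $d$.

**Lemma 3.1.** *Let $f$ be a form of degree $d\ge1$ that is a polynomial in $m\ge1$ linear and quadratic forms, and suppose that $|f|\le1$ on $\mathbb S$. Then $f$ is a sum of at most $(2m)^{c_d}$ products. Each product has at most $d$ factors, which are linear or quadratic forms bounded by $1$ on $\mathbb S$.*

*Proof.* We use induction on $d$, the cases $d\le2$ being trivial. Let $Z_0$ be the common kernel of the linear generators. Let $P(x)$ be the vector of quadratic generators, with polarization $P(x,y)$. On $Z_0$ we have $f=G(P)$, where $G$ is a form of degree $d/2$, and $G=0$ if $d$ is odd.

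Call $v_1,\dots,v_p\in Z_0$ *admissible* if they are orthonormal and $P(v_i,v_j)=0$ for $i\ne j$. Let $p\le m$ be the largest length of an admissible tuple with $P(v_1),\dots,P(v_p)$ linearly independent. As in the construction of an Auerbach basis, choose an admissible $p$-tuple that maximizes the volume spanned by these vectors. Put
$$Z:=\{z\in Z_0:\ z\cdot v_i=0,\ P(z,v_i)=0\text{ for all }i\}.$$
This subspace has codimension $\ell\le m(m+2)$ in $\mathbb R^n$.

If $z\in Z$ is a unit vector, then $(v_1,\dots,v_p,z)$ is admissible. By maximality of $p$ we have $P(z)=\sum_is_i(z)P(v_i)$, where the $s_i$ are quadratic forms on $Z$. Replacing $v_i$ by $z$ multiplies the volume by $|s_i(z)|$. Hence $|s_i(z)|\le1$.

Let $\tilde G(s):=G(\sum s_iP(v_i))$. Then $\tilde G(t_1^2,\dots,t_p^2)=f(\sum t_iv_i)$ is bounded by $1$ on the unit ball. Each monomial involves at most $d$ variables, so the coefficients of $\tilde G$ are bounded by $C_d$. Let $\Pi_0$ be the orthogonal projection onto $Z$. Then $f(\Pi_0x)=\tilde G(s(\Pi_0x))$ is a sum of at most $C_dm^d$ products of the required kind.

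It remains to treat $f(x)-f(\Pi_0x)$. Let $e_1,\dots,e_\ell$ be an orthonormal basis of $Z^\perp$, and let $\Pi_j$ project onto $Z+\operatorname{span}(e_1,\dots,e_j)$. Then
$$f(x)-f(\Pi_0x)=\sum_{j=1}^\ell(e_j\cdot x)f_j(x),\qquad f_j(x):=\int_0^1(\partial_{e_j}f)\big(\Pi_{j-1}x+t(e_j\cdot x)e_j\big)\,dt.$$
Each $f_j$ is a form of degree $d-1$. Restricting $f$ to planes shows that $|\nabla f|\le C_d$ on the unit ball, so $|f_j|\le C_d$ on $\mathbb S$.

Moreover, $f_j$ is a polynomial in $e_j\cdot x$ and in the functions $g(\Pi_{j-1}x)$ and $(\partial_{e_j}g)(\Pi_{j-1}x)$, where $g$ runs over the generators. Apart from constants, these are at most $2m+1$ linear and quadratic forms. The induction hypothesis applied to $f_j/C_d$ completes the proof. □

**Theorem 3.2.** *Let $d\ge2$. Let $h\in\mathbb R[x]$ have degree at most $d$ and be a polynomial in $m$ polynomials of degree at most two, with no normalization assumed. Then for all $n$ and all $r\ge d$,*
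$$h^*-h_r\le\frac{(2m)^{c_d}}{r^2}\Big(\max_{\mathbb S}h-h^*\Big).$$

*Proof.* We may assume that $h^*=0$ and $\max_{\mathbb S}h=1$. The linear and quadratic parts of the generators, together with $|x|^2$, generate a graded algebra that contains $h$. The even and odd parts of $h$ are bounded by $1$ on $\mathbb S$, and agree there with forms of degree $d$ or $d-1$ in this algebra.

By Lemma 3.1, $h=F(Q)$ on $\mathbb S$, where $Q$ has $m'\le(2m)^{c_d}$ entries and satisfies Assumption 2.1. Here $F$ is a sum of products of at most $d$ variables, and we give each factor its own variable. Thus $\|F\|\le1$. If $r\ge50m'^2d$, we apply (2.5).

Otherwise we use (P2) and the identity $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$. They show that $1+g\in\mathcal S_d$ for each of the products $g$. Hence $h_r\ge-m'$ for $r\ge d$, which gives the claim after increasing $c_d$. □

This yields a dimension-free version of Reznick's theorem [21] for such forms.

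**Corollary 3.3.** *Let $h$ be as in Theorem 3.2, and suppose that it is a positive definite form of even degree $d$. Then $|x|^{2r-d}h(x)$ is a sum of squares whenever $r\ge d$ and $r^2\ge(2m)^{c_d}\max_{\mathbb S}h/\min_{\mathbb S}h$.*

*Proof.* Theorem 3.2 gives $h_r>0$, so $h\in\mathcal S_r$. Averaging over $x\mapsto-x$, we write $h$ on $\mathbb S$ as a sum of squares of polynomials that are each even or odd. Homogenizing with powers of $|x|^2$ gives the result. □

## 4. Conclusion

For polynomials of a few quadratics, the number of steps that the Moment-SOS hierarchy needs to reach a given accuracy on the sphere does not depend on the dimension. The quadratics do not have to be known, and the relaxation does not have to be modified.

Two questions remain. We have not optimized the power of $m$. Also, Theorem 2.6 uses polynomials of growing degree. For a fixed degree, we do not know whether the dimension-free rate $r^{-2}$ can be improved to the rate $r^{-4}$ that [8] gives for a fixed instance.

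## 5. Appendix

### 5.1. Proof of Theorem 2.4

**The potential.** Fix $\delta>0$, and let $\mathbb B$ be the unit ball of $\mathbb R^k$. For $\Sigma\succeq0$, define the symmetric convex body
$$\mathcal K(\Sigma):=\{\mathcal A(\Delta):-\Sigma\preceq\Delta\preceq\Sigma\}+\delta\,\mathbb B.$$
For $j\ge0$, put $\tau_j:=2^{10}\,128^j\delta$ and $\phi_j(y):=e^{-|y|/\tau_j}$. Then set
$$\Phi_j(\Sigma):=\log\frac{\int_{\mathcal K(\Sigma)}\phi_j}{\int_{\delta\mathbb B}\phi_j},\qquad\Psi(\Sigma):=\sum_{j\ge0}2^{-j}\,\Phi_j(\Sigma).$$

Each $\Phi_j$ is nondecreasing for the order $\preceq$. It is also concave. Indeed, for $0\le s\le1$,
$$\mathcal K(s\Sigma_1+(1-s)\Sigma_2)\supset s\,\mathcal K(\Sigma_1)+(1-s)\,\mathcal K(\Sigma_2).$$
By Prékopa's theorem [20], a measure $\eta$ with a log-concave density satisfies $\eta(sK_1+(1-s)K_2)\ge\eta(K_1)^s\eta(K_2)^{1-s}$ for convex bodies $K_1,K_2$. This applies to the density $\phi_j$.

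We have $\int_{\mathbb R^k}\phi_j=k!\,\tau_j^k\operatorname{vol}\mathbb B$, and $\phi_j\ge e^{-1}$ on $\delta\mathbb B$. So $0\le\Phi_j\le1+k\log(2^{10}128^jk)$, and therefore
$$0\le\Psi\le Ck\log k\le Ck^{5/4}. \tag{5.1}$$
This bound involves neither $n$ nor $\delta$.

**Lemma 5.1.** *Let $L$ be a state with covariance $\Sigma$ and $\rho(L)>\delta$. There are a linear form $q$ of norm one and an integer $N$ with $1\le N\le15k^{3/4}\delta^{-1/2}$, with the following property. If $L$ has order at least $N+1$, then the covariances $\Sigma_\alpha$ in the splitting along $q$ in degree $N$ satisfy*
$$N\le Ck^{15/4}\delta^{-1/2}\big(\Psi(\Sigma)-\mathbb E\,\Psi(\Sigma_\alpha)\big).$$

*Proof.* *Step 1: choice of a scale.* Take $\lambda$, $w$ and $B$ from Lemma 2.3, and put $H:=\|B\|_1+\delta$. Then $|w\cdot Bw|\ge H/(4k)$. Every $\Delta$ with $-\Sigma\preceq\Delta\preceq\Sigma$ equals $\Sigma^{1/2}T\Sigma^{1/2}$ for some $T$ with $\|T\|\le1$. Hence
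$$|\lambda\cdot y|\le H\qquad\text{for all }y\in\mathcal K(\Sigma). \tag{5.2}$$

Put $s_j:=64^j\delta/(8k^{3/2})$. Let $w_j$ be the projection of $w$ onto the eigenspaces of $\Sigma$ with eigenvalues less than $s_j$, so that $w_j=w$ for large $j$. Since $\|A_\lambda\|\le\sqrt k$,
$$|w_0\cdot Bw_0|\le\sqrt k\,s_0\le H/(8k).$$
The differences $w_{j+1}\cdot Bw_{j+1}-w_j\cdot Bw_j$ therefore have a sum of absolute value at least $H/(8k)$. As $\sum_j2^{-j-1}=1$, there is a $j\ge0$ with
$$|(w_{j+1}-w_j)\cdot B(w_{j+1}+w_j)|\ge\theta H,\qquad\theta:=\frac{2^{-j}}{16k}.$$

Fix this $j$. Normalizing the two vectors and adjusting a sign, we get unit vectors $u,u'$ with $2\,u\cdot Bu'\ge\theta H$. The vector $u$ involves only eigenvalues in $[s_j,s_{j+1})$, so that $s_j\le1$. The vector $u'$ involves only eigenvalues less than $s_{j+1}$. Put
$$v:=\Sigma^{1/2}u,\qquad v':=\Sigma^{1/2}u',\qquad\zeta:=\mathcal A(vv'^T+v'v^T).$$
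Then
$$\lambda\cdot\zeta\ge\theta H,\qquad|\zeta|\le2\sqrt k\,s_{j+1}=\theta\tau_j/4. \tag{5.3}$$

*Step 2: the splitting.* Let $\ell:=\Sigma^{-1/2}u$, the inverse being taken on the range of $\Sigma$. Then $\Sigma\ell=v$, $\ell\cdot\Sigma\ell=1$ and $|\ell|\le s_j^{-1/2}$. Choose
$$q(x):=\ell\cdot x/|\ell|,\qquad N:=\lceil\pi s_j^{-1/2}\rceil\le15\cdot8^{-j}k^{3/4}\delta^{-1/2}. \tag{5.4}$$
Since $N\ge4$, we have $\kappa^2\ge3/4$.

Let $\mu_\alpha$ be the mean of $L_\alpha$, and put $Y_\alpha:=|\ell|\,y_\alpha-\ell\cdot\mu$. The identities in (2.3) give
$$\mathbb E\,[Y_\alpha(\mu_\alpha-\mu)]=\kappa\,L\big((\ell\cdot x)(x-\mu)\big)=\kappa v.$$
The inequality in (2.3) gives, on $\mathbb S$,
$$\sum_\alpha\omega_\alpha(q(x))\,Y_\alpha^2\le2\pi^2|\ell|^2/N^2+2\big(\ell\cdot(x-\mu)\big)^2.$$
Both sides have degree at most two in $x$, by Lemma 2.2. So (P2) yields $\mathbb E\,Y_\alpha^2\le4$.

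By the Cauchy–Schwarz inequality, the covariance matrix of the random vector $\mu_\alpha$ dominates $\kappa^2vv^T/4$. Consequently
$$\bar\Sigma:=\mathbb E\,\Sigma_\alpha=\Sigma-\operatorname{Cov}(\mu_\alpha)\preceq\Sigma-\tfrac18vv^T. \tag{5.5}$$

*Step 3: the loss of volume.* Put $\epsilon:=\theta/(256k)$ and $\mathcal K':=(1-16\epsilon^2)\,\mathcal K(\bar\Sigma)$. Since $v'v'^T\preceq\Sigma$,
$$\pm\epsilon\,(vv'^T+v'v^T)\preceq\tfrac1{16}vv^T+16\epsilon^2\,\Sigma.$$
Combine this with (5.5) and $1-16\epsilon^2\ge\frac12$. Whenever $\pm\Delta\preceq\bar\Sigma$, we get
$$\pm\big[(1-16\epsilon^2)\Delta+\epsilon\,(vv'^T+v'v^T)\big]\preceq\Sigma.$$
Hence $\mathcal K'+\epsilon\zeta\subset\mathcal K(\Sigma)$.

The function $1+\lambda\cdot y/H$ is nonnegative on $\mathcal K(\Sigma)$, by (5.2). The bodies $\mathcal K(\Sigma)$ and $\mathcal K'$ are symmetric, and $\phi_j$ is even. Using (5.3), we obtain
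$$\begin{aligned}
\int_{\mathcal K(\Sigma)}\phi_j&=\int_{\mathcal K(\Sigma)}\Big(1+\frac{\lambda\cdot y}H\Big)\phi_j(y)\,dy\\
&\ge\int_{\mathcal K'}\Big(1+\frac{\lambda\cdot(y+\epsilon\zeta)}H\Big)\phi_j(y+\epsilon\zeta)\,dy\\
&\ge e^{-\epsilon\theta/4}(1+\epsilon\theta)\int_{\mathcal K'}\phi_j.
\end{aligned}$$
As $\phi_j$ decreases along rays, $\int_{\mathcal K'}\phi_j\ge(1-16\epsilon^2)^k\int_{\mathcal K(\bar\Sigma)}\phi_j$. Taking logarithms,
$$\Phi_j(\Sigma)-\Phi_j(\bar\Sigma)\ge\frac{\epsilon\theta}2-\frac{\epsilon\theta}4-32k\epsilon^2=\frac{\theta^2}{2048\,k}=\frac{4^{-j}}{2^{19}k^3}.$$

The other terms of $\Psi$ do not increase from $\Sigma$ to $\bar\Sigma$. By concavity, $\mathbb E\,\Psi(\Sigma_\alpha)\le\Psi(\bar\Sigma)$. Thus
$$\Psi(\Sigma)-\mathbb E\,\Psi(\Sigma_\alpha)\ge8^{-j}\,2^{-19}k^{-3},$$
and comparison with (5.4) proves the lemma. □

**End of the proof of Theorem 2.4.** Let $\Lambda:=C_0k^5$, where $C_0$ is a large absolute constant. Consider any refinement built from the splittings of Lemma 5.1, with a fixed $\delta$. Weight the inequality of the lemma at each node by the probability of that node, and add. The right-hand sides telescope. By (5.1), the expected cost of a branch is at most $\Lambda\delta^{-1/2}$. Each single splitting also has degree at most $\Lambda\delta^{-1/2}$.

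We prove the theorem with the bound $2\delta(t)$, where $\delta(t):=(32\Lambda/t)^2$. For $t\le1$ the trivial refinement suffices, because $\rho\le\sqrt k$. It is therefore enough to deduce the claim for $t$ from the claim for $t/2$.

Take $\delta=\delta(t)$, so that $\Lambda\delta^{-1/2}=t/32$. Starting from $L$, apply Lemma 5.1 repeatedly, with two stopping rules:

- Stop at a node whose defect is at most $\delta$.
- Otherwise, stop and call the node *bad* if its splitting would raise the cost of the branch above $t/2$.

The resulting tree is finite, and every node that is split has the order required by the lemma.

A bad leaf has cost greater than $t/2-t/32>t/4$, whereas the expected cost is at most $t/32$. So the bad leaves have total probability at most $1/8$.

Each bad leaf has order at least $t/2+1$. By the claim for $t/2$, it has a refinement of cost at most $t/2$ with expected defect at most $2\delta(t/2)=8\delta$. Attach these refinements to the bad leaves. All branches then have cost at most $t$, and
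$$\mathbb E\,\rho(L')\le\delta+\tfrac18\cdot8\delta=2\delta(t)\le Cm^{10}/t^2.\qquad\square$$

### 5.2. Proof of Theorem 2.5

**Construction of $\nu$.** Let $N:=\lfloor r/(4m)\rfloor$, so that $N\ge r/(8m)$. We refine $L$ in three rounds.

1. Split along $q_1,\dots,q_m$ in turn, each in degree $N$. Record the points $y_\alpha$ that occur as a random vector $y\in[-1,1]^m$.
2. Do the same again, and record $y'\in[-1,1]^m$.
3. The resulting states have order at least $r/2$. Refine each of them by Theorem 2.4, with $t=r/4$.

Let $L'$ be the final random leaf. It has order at least $r/4\ge2$, and $b:=L'(Q)$ lies in $[-1,1]^m$ by (P2). Let $\nu$ be the law of the point $x_{L'}$. By (2.2),
$$\mathbb E\max_i|q_i(x_{L'})-b_i|\le Cm^{10}/r^2. \tag{5.6}$$

**Proof of (ii).** Each leaf is $L$ reweighted by an element of $\mathcal S_{r-1}$. Hence $b_i\ge0$ for $i\in I$, and (5.6) gives the claim.

**Proof of (i).** We compare $L(F(Q))$ in turn with $\mathbb EF(y')$, with $\mathbb EF(b)$, and with $\int F(Q)\,d\nu$.

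Let $D:=\deg F$. Consider the space of polynomials of degree at most $D$ in each of $m$ variables, with the maximum norm $\|\cdot\|_\infty$ on $[-1,1]^m$. Let $\mathbf J$ act on this space by applying $J$ in each variable. Each of its $m$ factors is a contraction. By (2.4) and Bernstein's inequality, $\mathbf J-\mathrm{Id}$ has norm at most $13mD^2/N^2\le\frac12$.

So $F=\mathbf JG$ for some $G$ in this space. A second use of (2.4) gives
$$\|G-F\|_\infty\le2\,\|F-\mathbf JF\|_\infty\le52\,m\|F\|/N^2.$$
The weights of the first round add up to $1$. Thus the second round has outcome $(\alpha_1,\dots,\alpha_m)$ with probability $L\big(\prod_i\omega_{\alpha_i}(q_i)\big)$. It follows that $\mathbb EG(y')=L((\mathbf JG)(Q))=L(F(Q))$, and so
$$|L(F(Q))-\mathbb EF(y')|\le52\,m\|F\|/N^2. \tag{5.7}$$

Next, $(b_i-y_i)^2\le L'((q_i-y_i)^2)$ by the Cauchy–Schwarz inequality. Taking expectations and using (2.3) with (P3),
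$$\mathbb E(b_i-y_i)^2\le L\Big(\sum_\alpha\omega_\alpha(q_i)(q_i-y_\alpha)^2\Big)\le\frac{\pi^2}{N^2}.$$
The same holds with $y'$ in place of $y$. Hence $\mathbb E|b-y|^2$ and $\mathbb E|y'-y|^2$ are at most $Cm/N^2$.

The Hessian of $F$ has norm at most $m\|F\|$ on the cube. Expanding both $F(y')$ and $F(b)$ at the point $y$, we get
$$\big|\mathbb E\big[F(y')-F(b)-\nabla F(y)\cdot(y'-b)\big]\big|\le Cm^2\|F\|/N^2.$$
To bound the linear term, condition on the outcome of the first round, and let $L_1$ be the state reached there. The conditional means of $y'$ and $b$ are $\kappa L_1(Q)$ and $L_1(Q)$. The linear term therefore contributes at most $m\|F\|(1-\kappa)\le Cm\|F\|/N^2$. Hence
$$|\mathbb EF(y')-\mathbb EF(b)|\le Cm^2\|F\|/N^2. \tag{5.8}$$

Finally, (5.6) gives
$$\Big|\mathbb EF(b)-\int F(Q)\,d\nu\Big|\le Cm^{11}\|F\|/r^2.$$
Adding this to (5.7) and (5.8) proves (i). Since $\int h\,d\nu\ge h^*$, taking the infimum over $L$ yields (2.5). □
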